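# Tight Competitive Ratios for Elastic Caching

Claude

*Autonomous unpublished manuscript*

**Abstract**

In elastic caching, an online algorithm pays for the pages it evicts, and at every step it also pays a maintenance cost that is a nondecreasing function $c$ of its cache size. For $n$ pages with general sizes and weights, Gupta, Krishnaswamy, Kumar and Panigrahi (SODA 2019) gave a randomized $O(\log n)$-competitive algorithm against an oblivious adversary.

In the same model, we obtain: (a) a randomized $O(\log(1+k))$-competitive algorithm, where $k\le n$ is the largest number of pages that an optimal schedule holds at one time and is unknown to the algorithm; (b) the optimal randomized ratio, up to an absolute constant, for *every* function $c$ and every set of permitted page sizes, in the worst case over the weights and the number of pages; and (c) the corresponding characterization for deterministic algorithms. For example, when $c(x)=x^p$ with $p\ge2$, the optimal ratio is $\Theta(\log p)$ with randomization and $\Theta(p/\log p)$ without it. One algorithm gives both (a) and (b). It combines a multiplicative update biased toward older pages with a rounding scheme that depends only on the current fractional solution and a random seed.

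## 1 Introduction

The competitive ratio of classical caching does not depend on the number of pages in slow memory. For a cache of size $k$ it is $\Theta(k)$ for deterministic algorithms and $\Theta(\log k)$ for randomized ones [18, 9]. This remains true when pages have different weights and integer sizes [21, 2, 3, 1]. The independence matters because the slow memory is typically far larger than the cache.

When memory is rented from a cloud provider, the cache size becomes a decision of the algorithm. Gupta, Krishnaswamy, Kumar and Panigrahi [10] introduced *elastic caching* to model this setting, and their main theorem is an $O(\log n)$-competitive randomized algorithm for $n$ pages. This is the best possible bound in terms of $n$ alone, since the problem contains paging with a cache of $n-1$ pages. However, the bound grows with the slow memory even if a good solution only ever holds a few pages, and it makes no distinction between a gently increasing price and a hard capacity. In this paper we remove the dependence on $n$ and determine how the ratio depends on the price.

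The model is as follows. Page $i\in[n]$ has a size $s_i>0$ and a weight $w_i>0$. We write $s(A)$ and $w(A)$ for the total size and weight of a set $A$. Page $i_t$ is requested at time $t$. A *schedule* is a sequence of caches with $A_0=\emptyset$ and $i_t\in A_t\subseteq A_{t-1}\cup\{i_t\}$. Its cost is the sum of two terms:

- *Eviction cost:* $\operatorname{evict}(A)=\sum_t w(A_{t-1}\setminus A_t)$.
- *Maintenance cost:* $\operatorname{maint}(A)=\sum_t c(s(A_t))$, where $c:[0,\infty)\to[0,\infty]$ is nondecreasing.

We assume that $c(s_{i_t})<\infty$ for all $t$, as otherwise every schedule has infinite cost. All randomized guarantees are against an oblivious adversary.

### 1.1 Our Results.

Our main result replaces $n$ by the number of pages in the benchmark's cache at the moments when it evicts.

**THEOREM 1.1. (MAIN THEOREM)** *For every $\beta\in(0,1]$ there is a randomized online algorithm for elastic caching, with general sizes and weights and any nondecreasing $c$, whose expected cost is at most*
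$$(1+\beta)\operatorname{maint}(B)+O(1/\beta)\sum_t w(B_{t-1}\setminus B_t)\,\log(1+|B_t|)$$
*for every schedule $B$. In particular, for $\beta=1$ it is $O(\log(1+k))$-competitive, where $k$ is the largest number of pages that an optimal schedule holds at one time. The algorithm is not given $k$.*

This follows from a finer guarantee. Call page $j$ *older* than page $i$ if the latest request to $j$ precedes the latest request to $i$. If $B$ evicts $i$ at time $t$, the *rank* of this eviction is
$$r(i,t)=1+|\{j\in B_t: j\text{ is older than }i\text{ at time }t\}|.$$
Since $i_t\in B_t$ is the youngest page, $r(i,t)\le|B_t|$. For an integer $k\geq1$, define the *stretched size* of a set $A$ by
$$s^{(k)}(A)=\begin{cases}s(A)&\text{if }|A|\le k,\\ (1+1/k)\,s(A)&\text{if }|A|>k.\end{cases}$$

**THEOREM 1.2. (REFINED GUARANTEE)** *For every schedule $B$ and every integer $k\ge1$, the expected cost of the same algorithm is at most*
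$$(1+\beta)\sum_t c\big(s^{(k)}(B_t)\big)+O(1/\beta)\sum_t\sum_{i\in B_{t-1}\setminus B_t}w_i\log\big(1+\min\{r(i,t),k\}\big).$$
*The bound also holds if $c$ is replaced at time $t$ by a nondecreasing function $c_t$ revealed at that time.*

Taking $k=n$ gives Theorem 1.1. It also shows that, for $\beta=1$, the algorithm is $O(1)$-competitive against least-recently-used eviction with cache sizes chosen in hindsight, because all such evictions have rank 1.

Smaller values of $k$ give the optimal ratio for each cost function. Fix a nonempty set $\mathcal S\subseteq(0,\infty)$ of permitted page sizes, and let $\sigma=\inf\mathcal S$. Let $\Lambda_k$ be the least $\Lambda\ge1$ such that
$$c\big((1+1/k)x\big)\le\Lambda\,c(x)\qquad\text{for all }x>k\sigma,$$
with $\Lambda_k=\infty$ if there is no finite such $\Lambda$. Define
$$\rho(c,\sigma)=\inf_{k\ge1}\,(\ln k+\Lambda_k),\qquad \kappa(c,\sigma)=\inf_{k\ge1}\,(k+\Lambda_k),$$
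where $k$ ranges over integers. The *optimal ratio for $(c,\mathcal S)$* is the best competitive ratio over instances with cost function $c$, any number of pages with sizes in $\mathcal S$, and arbitrary weights.

**THEOREM 1.3. (EVERY COST FUNCTION)** *For every nondecreasing $c$ and every $\mathcal S$, the optimal randomized ratio for $(c,\mathcal S)$ is $\Theta(\rho(c,\sigma))$. For instances with $n\ge2$ pages of arbitrary sizes and weights, it is $\Theta(\min\{\rho(c,0),\log n\})$.*

**THEOREM 1.4. (DETERMINISTIC ALGORITHMS)** *For every nondecreasing $c$ and every $\mathcal S$, the optimal deterministic ratio for $(c,\mathcal S)$ is $\Theta(\kappa(c,\sigma))$.*

All hidden constants are absolute, and we have not tried to optimize them. An infinite value means that no ratio independent of $n$ is possible.

For a hard capacity $K\ge2$ and integer sizes, these theorems recover the classical bounds $\Theta(\log K)$ and $\Theta(K)$. For $c(x)=x^p$ with $p\geq2$, they give $\Theta(\log p)$ and $\Theta(p/\log p)$, where [10] gives $O(\log n)$ and $O(n)$.

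### 1.2 Our Techniques.

Like [10], we compute a fractional solution and round it online. The usual fractional rule [2, 3] raises the evicted fraction $y_i$ of a page in proportion to $y_i+\delta$ and loses a factor of $\log(1/\delta)$. The additive terms must have bounded sum. For a fixed cache one can take $\delta=1/k$. An elastic cache has no capacity to put in this formula, and [10] takes $\delta=1/n$.

We give each page its own additive term, roughly the inverse square of its position when pages are listed from oldest to youngest. These terms have bounded sum however many pages there are. Once the benchmark evicts a page, the number of older pages in its cache cannot increase until that page is requested again. The oldest pages missing from the benchmark therefore stay near the front of the list, even if the benchmark's cache later grows.

A second additive term, proportional to page size as in the Landlord algorithm [21] (see also [5]), exploits the stretched size in Theorem 1.2. The analysis uses a logarithmic potential of the kind known for weighted paging [4]. Our stopping rule is a primal counterpart of the "critical size" of [10].

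For the rounding we keep two ideas from earlier work: geometric weight classes [2], and separate treatment of size classes and of one large page [1]. We implement them with systematic sampling [15], exponential keys, reservoir sampling [19] and correlated sampling [12]. The outcome is a random function of the current fractional vector that is Lipschitz in expectation. It never refers to a capacity, so changes in the cache size need no special handling.

### 1.3 Related Work.

To our knowledge, the $O(\log n)$ bound of [10] was the best known for general size-dependent maintenance costs. That paper also gives a 2-competitive algorithm for submodular costs, which include concave $c$, a deterministic $O(n)$-competitive algorithm for monotone set functions, and an offline $O(1)$-approximation.

Khare and Young [11] study a fixed rent per cached page together with a known hard capacity, and combine a caching algorithm with ski rental. Kumar, Lipcon, Purohit and Sarlos [14] use ski rental for memory costs that are linear in the size. Peserico [16] and Even, Medina and Rawitz [8] consider capacities that vary as part of the input. Doron-Arad and Naor [7] study hard constraints given by monotone set functions.

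Random eviction biased toward older pages appears in the LRU-Random algorithm of Reineke and Salinger [17] for classical paging. Our deterministic algorithm is in the style of greedy online covering [13]. Our lower bounds adapt those for paging with unequal cache sizes [18, 9, 20].

### 1.4 Preliminaries and Notation.

For a vector $y$, let $y(A)=\sum_{i\in A}y_i$ and $\|y\|_w=\sum_iw_i|y_i|$. An algorithm is $\alpha$-competitive, for $\alpha\ge1$, if its expected cost is at most $\alpha\cdot\mathrm{OPT}$ plus a term independent of the requests. Our lower bounds allow this term, and our upper bounds do not use it.

It is convenient to allow prefetching when describing a schedule.

**LEMMA 1.1.** *Any sequence of sets $C_t\ni i_t$ with $C_0=\emptyset$ can be converted online into a schedule with no larger eviction or maintenance cost.*

*Proof.* Let $A_t=(A_{t-1}\cap C_t)\cup\{i_t\}$. Then $A_t\subseteq C_t$ and $A_{t-1}\setminus A_t\subseteq C_{t-1}\setminus C_t$. ∎

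### 1.5 Roadmap.

Section 2 presents the randomized algorithm and proves Theorems 1.1 and 1.2. Section 3 proves Theorem 1.3, and Section 4 proves Theorem 1.4.

## 2 An $O(\log k)$-competitive Algorithm for Elastic Caching

In this section the cost function is used at time $t$ only to price the cache at time $t$. Everything therefore remains valid with $c_t$ in place of $c$.

### 2.1 Fractional States.

A fractional state consists of a set $L$ of *live* pages and a vector $y\in[0,1]^n$ supported on $L$. Pages outside $L$ are not in the cache. The rounding will use $y$ to decide which live pages to leave out as well.

For $R>0$ let $\gamma_i(R)=\min\{1,s_i/R\}$, and let $\gamma_i(0)=1$. These are the normalized coefficients of a knapsack cover inequality [6]. Put $f_y(R)=\sum_i\gamma_i(R)y_i$ and
$$R(y)=\min\big\{R\in\{0\}\cup\{2^a:a\in\mathbb Z\}\ :\ f_y(R)<34\big\}.\tag{2.1}$$
Since $f_y$ is constant on $[0,\min_is_i]$ and is at most 1 for $R\ge s([n])$, the minimum exists and lies in a fixed finite set. Moreover, $R(y)$ is nondecreasing in $y$.

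In Section 2.3 we show that the rounding always finds pages of total size at least $R(y)$ in the support of $y$. Thus the state $(L,y)$ represents a cache of size at most $s(L)-R(y)$.

### 2.2 Online Algorithm for Fractional Solution.

**The Intuition.** On each request we start a clock $\tau$, which measures how much maintenance we are willing to pay at this step. As it runs, we spend on raising $y$ at a bounded rate. We stop once the represented cache is affordable, so the total clock time bounds both of our costs. Until $\tau$ reaches the benchmark's maintenance cost, that cost pays for the clock. If the clock runs longer, our cache is larger than the benchmark's, and we show that a potential function pays instead.

**The Formal Algorithm.** Initially $L=\emptyset$ and $y=0$. Set $\lambda=\beta/6000$.

---

**Algorithm 2.1** UPDATE$(t,i_t)$

1. Set $L\leftarrow L\cup\{i_t\}$, $y_{i_t}\leftarrow0$ and $\tau\leftarrow0$.
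2. While $\tau<c\big(s(L)-R(y)\big)$, do the following continuously.
   - Let $X=L\setminus\{i_t\}$. For $i\in X$, let $\gamma_i=\gamma_i(R(y))$ and $P_i=\gamma_i+\sum_{j\in X\text{ older than }i}\gamma_j$.
   - Raise $\tau$ at rate 1, and raise each $y_i$ with $i\in X$ according to
   $$\frac{dy_i}{d\tau}=\frac{\lambda}{w_i}\left(\gamma_iy_i+\frac{\gamma_i}{(1+P_i)^2}+\frac{s_i}{s(X)}\right).\tag{2.2}$$
   - Whenever some $y_i$ reaches 1, *retire* page $i$: remove it from $L$ and set $y_i\leftarrow0$.
3. Denote the final values of $L,y,\tau$ by $L^t,y^t,\tau_t$.

---

**CLAIM 1.** *The loop is well defined and terminates.*

*Proof.* While $L$ and $R(y)$ are fixed, (2.2) is a linear differential equation with constant coefficients. There are at most $n$ retirements in the loop. Between retirements $y$ only increases, so $R(y)$ changes finitely often, each time because $f_y(R)$ reaches 34. Hence the loop consists of finitely many pieces. A piece with $X\ne\emptyset$ has finite length, because its variables grow at least linearly. If $X=\emptyset$, then $y=0$, and the loop ends once $\tau\ge c(s_{i_t})$. ∎

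**LEMMA 2.1.** *During the loop, $\sum_iw_i\,dy_i/d\tau\le36\lambda$.*

*Proof.* Sum the three terms in parentheses in (2.2) over $X$. The first sum is less than 34 by (2.1), and the third is at most 1. The second is also at most 1, since
$$\frac{\gamma_i}{(1+P_i)^2}\le\frac1{1+P_i-\gamma_i}-\frac1{1+P_i}$$
and the right side telescopes in order of age. ∎

Now fix a schedule $B$ and an integer $k\ge1$. In the analysis, $B$ serves each request before the algorithm does. A page $i\in L\setminus B_t$ has been evicted by $B$ exactly once since its latest request. Let $r_i$ be the rank of that eviction, and define
$$\delta_i=\frac1{(\min\{r_i,k\}+2)^2},\qquad \Phi=\sum_{i\in L\setminus B_t}w_i\ln\frac{1+\delta_i}{y_i+\delta_i}.$$
The potential $\Phi$ is nonnegative and is initially zero.

**CLAIM 2.** *For $i\in L\setminus B_t$, the number $o_i$ of pages of $B_t$ that are older than $i$ is at most $r_i-1$.*

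*Proof.* Let $t'\le t$ be the time of the eviction. A page $j\in B_t$ that is older than $i$ has not been requested since the latest request to $i$, which precedes $t'$. Pages enter a schedule only when requested. So $j$ was in $B_{t'}$, and it was older than $i$ at that time. ∎

The next lemma is the main step of the analysis.

**LEMMA 2.2.** *Whenever the loop at time $t$ is running and $\tau\ge c(s^{(k)}(B_t))$, we have $d\Phi/d\tau\le-\lambda$.*

*Proof.* Write $R=R(y)$. The loop condition and the monotonicity of $c$ give
$$s(L)-R>s^{(k)}(B_t).\tag{2.3}$$
Let $Y=L\setminus B_t$ and $D=s(Y)$. Since $i_t\in B_t$, we have $Y\subseteq X$. By (2.3), $D\ge s(L)-s(B_t)>R$, and therefore
$$\gamma_i\ge s_i/D\qquad\text{for all }i\in Y.\tag{2.4}$$
By (2.2), $-d\Phi/d\tau=\lambda\sum_{i\in Y}q_i$, where
$$q_i=\frac{\gamma_iy_i+\gamma_i/(1+P_i)^2+s_i/s(X)}{y_i+\delta_i}.$$
We must show that $\sum_{i\in Y}q_i\ge1$. Call $i\in Y$ *early* if $o_i<k$, and *late* otherwise. The early pages form a prefix of $Y$ listed from oldest to youngest. Let $Q_i$ be the sum of $\gamma_j$ over the pages $j\in Y$ older than $i$.

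Suppose $i$ is early and $Q_i<1$. By Claim 2, $o_i\le\min\{r_i,k\}-1$. Each $\gamma_j$ is at most 1, so
$$1+P_i\le1+(o_i+Q_i+1)\le\min\{r_i,k\}+2.$$
Thus $(1+P_i)^{-2}\ge\delta_i$, which gives
$$q_i\ge\gamma_i\qquad\text{for early }i\text{ with }Q_i<1.\tag{2.5}$$

Suppose $i$ is late. Then $r_i>k$, so $\delta_i=(k+2)^{-2}$. Also, $B_t$ contains $i_t$ and at least $k$ pages older than $i$, so $|B_t|>k$. Now (2.3) gives $s(L)>(1+1/k)s(B_t)$, and hence
$$D\ge\frac{s(L)}{k+1}\ge\delta_i\,s(X).$$
Together with (2.4), this shows that the first and third terms in the numerator of $q_i$ sum to at least $(y_i+\delta_i)s_i/D$. Thus
$$q_i\ge s_i/D\qquad\text{for late }i.\tag{2.6}$$

If the $\gamma_i$ of the early pages sum to at least 1, take the shortest prefix of $Y$ whose $\gamma_i$ sum to at least 1. All its pages satisfy (2.5), and we are done. Otherwise, every early page satisfies (2.5). By (2.4) and (2.6), we then have $q_i\ge s_i/D$ for all $i\in Y$, and these bounds sum to 1. ∎

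We collect the properties of the fractional solution. Let $T=\sum_t\tau_t$.

**THEOREM 2.1.** *Algorithm 2.1 deterministically computes states $(L^t,y^t)$ such that:*

*(a) $i_t\in L^t$, $y^t_{i_t}=0$, and $c(s(L^t)-R(y^t))\le\tau_t$;*

*(b) $\sum_tw(L^{t-1}\setminus L^t)\le36\lambda T$ and $\sum_t\|y^t-y^{t-1}\|_w\le72\lambda T$;*

*(c) for every schedule $B$ and every integer $k\ge1$,*
$$T\le\sum_tc\big(s^{(k)}(B_t)\big)+\frac4\lambda\sum_t\sum_{i\in B_{t-1}\setminus B_t}w_i\ln\big(1+\min\{r(i,t),k\}\big).$$

*Proof.* Part (a) follows from Step 1 and the stopping rule.

By Lemma 2.1, the total weighted increase of $y$ is at most $36\lambda T$. Each retirement follows a rise of the variable from 0 to 1, and the total decrease of $y$ is at most its total increase. This gives (b).

For (c), an eviction by $B$ with $\min\{r(i,t),k\}=m$ raises $\Phi$ by at most
$$w_i\ln\big(1+(m+2)^2\big)\le4w_i\ln(1+m).$$
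Nothing else raises $\Phi$: a fetch by $B$ can only remove a term, Step 1 affects only $i_t\in B_t$, raising $y$ lowers the terms, and a retirement removes at most a zero term. By Lemma 2.2, the loop at time $t$ lowers $\Phi$ by at least $\lambda\big(\tau_t-c(s^{(k)}(B_t))\big)$. Summing over $t$ proves (c). ∎

### 2.3 Online Rounding.

**THEOREM 2.2.** *For any positive sizes and weights, there is a random map $H$ from $[0,1]^n$ to subsets of $[n]$ such that, for all $y$ and $y'$:*

*(a) with probability 1, $H(y)\subseteq\{i:y_i>0\}$ and $s(H(y))\ge R(y)$;*

*(b) $\mathbb E\,w\big(H(y)\triangle H(y')\big)\le72\,\|y-y'\|_w$.*

We take $H=H_1\cup H_2$, where $H_1$ selects enough pages from each size class and $H_2$ supplies a large page. For $a\in\mathbb Z$, *size class* $a$ is $G_a=\{i:2^a\le s_i<2^{a+1}\}$. For $b\geq 0$, let $W_b=2^{-b}\max_iw_i$; *weight class* $b$ consists of the pages with $W_b/2<w_i\le W_b$.

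In both constructions, the choices in a weight class do not depend on lighter classes. This is what keeps changes to light pages cheap. All random variables are independent and are drawn once, for all $y$.

By the triangle inequality, it suffices to prove (b) when $y'$ is obtained from $y$ by increasing one coordinate $y_i$ by $\varepsilon$. We fix such a pair for the next two lemmas, and let $b_0$ be the weight class of $i$.

**The Size Classes.** Draw $\theta$ uniformly from $[0,1)$. For every page $j$, draw an exponential variable $E_j$ of rate 1, and give $j$ the *key* $E_j/y_j$, which is infinite if $y_j=0$. Let the *cell* $G_{a,b}$ be the intersection of size class $a$ and weight class $b$. Define
$$m_{a,b}=\frac{y(G_{a,b})}4,\qquad \nu_{a,b}=\Big\lfloor\theta+\sum_{b'\le b}m_{a,b'}\Big\rfloor-\Big\lfloor\theta+\sum_{b'<b}m_{a,b'}\Big\rfloor.$$
The set $H_1(y)$ consists of the $\nu_{a,b}$ pages with smallest keys in each cell $G_{a,b}$.

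We have $\mathbb E\nu_{a,b}=m_{a,b}$ and $\nu_{a,b}\le\lceil m_{a,b}\rceil$. The cell has at least $\lceil m_{a,b}\rceil$ pages with $y_j>0$, so only such pages are selected. Summing over $b$ gives
$$|H_1(y)\cap G_a|\ge y(G_a)/4-1.\tag{2.7}$$

**LEMMA 2.3.** $\mathbb E\,w(H_1(y)\triangle H_1(y'))\le4\varepsilon W_{b_0}$.

*Proof.* Let $G_{a,b_0}$ be the cell of $i$. We first change the key of $i$, keeping the counts computed from $y$, and then change the counts.

Write $\mu=y(G_{a,b_0})$ and $\nu=\nu_{a,b_0}$. Changing the key has an effect only if $i$ enters the selected set, in which case it replaces one page of its cell. Condition on $\theta$. If $\nu=0$, nothing changes. If $\nu=1$, the probability of a change is
$$\frac{y_i+\varepsilon}{\mu+\varepsilon}-\frac{y_i}{\mu}\le\frac\varepsilon\mu.$$
Since $\Pr[\nu=1]\le\mu/4$, this case contributes probability at most $\varepsilon/4$.

If $\nu\ge2$, then $\mu>4(\nu-1)\ge2\nu$. Let $K$ be the $\nu$-th smallest key among the other pages of the cell. After removing $i$ and any $\nu-1$ other pages, the cell still has mass at least $\mu-\nu\ge\nu$. By memorylessness, $K$ is thus a sum of $\nu$ gaps, each of expectation at most $1/\nu$. So $\mathbb EK\le1$. A change requires $y_iK\le E_i\le(y_i+\varepsilon)K$, which has probability at most $\varepsilon\,\mathbb EK\le\varepsilon$.

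Altogether, changing the key costs at most $\frac54\varepsilon\cdot2W_{b_0}$ in expectation.

The only counts that can change are $\nu_{a,b}$ with $b\ge b_0$. Each of the two floors defining such a count changes by at most $\varepsilon/4$ in expectation. With the keys fixed, the selected sets for different counts are nested. So changing the counts costs at most $\sum_{b\ge b_0}(\varepsilon/2)W_b\le\varepsilon W_{b_0}$ in expectation. ∎

**The Large Page.** Add a dummy page 0 of size 0, with $y_0=1$, in its own weight class $-1$. Fix an ordering of all pages by nonincreasing size. A *token* is a point of $\Omega=\{0,\dots,n\}\times[0,1)$, and the token $(j,x)$ belongs to page $j$. For sets of tokens, $|\cdot|$ denotes total length.

For $b\ge-1$, let $Z_b$ be the first unit of mass, in the size ordering, among weight classes at most $b$. Formally, for each page $j$ in these classes, $Z_b$ contains the tokens $(j,x)$ with
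$$x<\min\Big\{y_j,\ 1-\sum_{j'}y_{j'}\Big\},$$
where $j'$ ranges over the pages of these classes that precede $j$. The dummy page ensures that $|Z_b|=1$.

For $b\geq0$, let $F_b$ be the part of $Z_b$ that belongs to weight class $b$. Adding class $b$ can only shrink the intervals of earlier classes. Hence $Z_b\setminus Z_{b-1}=F_b$ and $|Z_{b-1}\setminus Z_b|=|F_b|$.

Draw $\xi_{-1}$ uniformly from $Z_{-1}=\{0\}\times[0,1)$. For each $b\ge0$, draw an infinite sequence of independent uniform tokens from $\Omega$. Starting from $H_2(y)=\emptyset$, process $b=0,1,\dots$ up to the last nonempty weight class:

- If $\xi_{b-1}\in Z_b$, set $\xi_b=\xi_{b-1}$.
- Otherwise, let $\xi_b$ be the first token of the $b$-th sequence that lies in $F_b$, and add its page to $H_2(y)$.

By induction, the second case has probability $|F_b|$, and $\xi_b$ is uniform on $Z_b$. Only pages with $y_j>0$ are added.

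**LEMMA 2.4.** *If $R>0$ and $y(\{j:s_j\ge R\})\ge1$, then $H_2(y)$ contains a page of size at least $R$. Moreover, $\mathbb E\,w(H_2(y)\triangle H_2(y'))\le32\varepsilon W_{b_0}$.*

*Proof.* Under the first hypothesis, all tokens of the last set $Z_b$ belong to pages of size at least $R$. The last token $\xi_b$ is one of them, and its page was added to $H_2(y)$ when that token was chosen.

For the second statement, use primes for the run on $y'$. The runs agree for $b<b_0$. For $b\ge b_0$, the set $Z_b'\setminus Z_b$ consists of tokens of page $i$ and has length at most $\varepsilon$. Since $|Z_b|=|Z_b'|$, we get
$$|F_b\triangle F_b'|\le|Z_b\triangle Z_b'|\le2\varepsilon.$$

There are two ways to have $\xi_{b-1}=\xi'_{b-1}$ but $\xi_b\ne\xi'_b$. First, the common token may lie in $Z_b\triangle Z_b'$, which has probability at most $2\varepsilon$. Second, both runs may resample, with the first token of the sequence in $F_b\cup F_b'$ lying in $F_b\triangle F_b'$. This has probability zero if $|F_b|=0$, and otherwise probability at most
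$$|F_b|\cdot\frac{|F_b\triangle F_b'|}{|F_b\cup F_b'|}\le2\varepsilon.$$
Consequently, $\Pr[\xi_b\ne\xi'_b]\le4\varepsilon(b-b_0+1)$.

The set $H_2(y)$ has at most one page of weight class $b$, and its intersection with that class is determined by $\xi_b$. So the expected weight of the symmetric difference is at most
$$\sum_{b\ge b_0}2W_b\cdot4\varepsilon(b-b_0+1)=32\varepsilon W_{b_0}.\qquad∎$$

*Proof of Theorem 2.2.* Part (b) follows from Lemmas 2.3 and 2.4 and $W_{b_0}<2w_i$.

For (a), it remains to bound the size when $R=R(y)>0$. By minimality in (2.1), $f_y(R/2)\ge34$, and so $f_y(R)\ge17$. If the pages of size at least $R$ have mass at least 1, then Lemma 2.4 applies. Otherwise, $\sum_{j:s_j<R}s_jy_j\ge16R$. Since $R$ is a power of two, (2.7) gives
$$s(H_1(y))\ge\sum_{a:\,2^a<R}2^a\Big(\frac{y(G_a)}4-1\Big)\ge\frac18\sum_{j:s_j<R}s_jy_j-R\ge R.\qquad∎$$

*Proof of Theorems 1.1 and 1.2.* Run Algorithm 2.1, let $C_t=L^t\setminus H(y^t)$, and apply Lemma 1.1. By part (a) of Theorems 2.1 and 2.2, we have $i_t\in C_t$ and $c(s(C_t))\le\tau_t$. So the maintenance cost is at most $T$.

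For the evictions, observe that
$$C_{t-1}\setminus C_t\subseteq(L^{t-1}\setminus L^t)\cup\big(H(y^t)\setminus H(y^{t-1})\big).$$
The vectors $y^t$ do not depend on the random choices. By part (b) of the two theorems, the expected eviction cost is at most $(36+72\cdot72)\lambda T\le\beta T$.

The expected total cost is therefore at most $(1+\beta)T$, and Theorem 2.1(c) gives Theorem 1.2. Taking $k=n$ and using $r(i,t)\le|B_t|$ gives Theorem 1.1. ∎

## 3 Elastic Caching with a Given Cost Function

We now show that the algorithm is optimal, up to a constant, for each $c$. The first lemma turns a steep increase of $c$ into an increase between two nearby numbers of equal-sized pages.

**LEMMA 3.1.** *Let $k\ge1$ be an integer and let $1\le\Lambda<\infty$. Suppose that $c((1+1/k)x)>\Lambda c(x)$ and $0<u\le x/k$. Then there are integers $h\ge k$ and $1\le g\le4h/k$, and a real $v>0$, such that*
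$$c(hu)\le v\qquad\text{and}\qquad c((h+g)u)\ge\Lambda v.$$
*If $u=x/k$, we may take $h=k$ and $g=1$.*

*Proof.* The strict inequality lets us choose a finite $v>0$ with $c(x)\le v\le c((1+1/k)x)/\Lambda$. Set $h=\lfloor x/u\rfloor$ and $g=\lceil(1+1/k)x/u\rceil-h$. The two cost bounds follow from monotonicity, and $1\le g<2+(h+1)/k\le4h/k$. ∎

An elastic algorithm can escape a hard paging sequence by renting more memory. We insert waiting periods that make this expensive.

**LEMMA 3.2.** *In the setting of Lemma 3.1, suppose $k\ge16$ and let $J=\lfloor\log_2k\rfloor-3$. On $N=h+2g-1$ pages of size $u$ and a suitable common weight, every randomized algorithm has competitive ratio at least $\min\{\Lambda/4,J/8\}$.*

*Proof.* Let $d=2g-1$, and give every page weight $w=2NJv/d$. Since $d2^J<h<N$, we can fix a set $U_0$ of $d2^J$ pages and a page $q\notin U_0$.

The input consists of independent rounds. Each round starts from $U_0$ and has $J$ stages. Stage $j$ is as follows.

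1. Request $q$ for $N$ consecutive steps.
2. Choose a uniformly random half $U_j$ of $U_{j-1}$, and request every page outside $U_j$ once.

Offline, we can hold the $N-d=h$ pages outside $U_J$ throughout a round. A round has at most $2NJ$ steps, and at most $d$ pages are evicted between rounds. By Lemma 1.1, the optimal cost per round is at most $2NJv+dw=2dw$.

Now fix the random bits of an online algorithm. Charge each stage its maintenance cost plus the weight fetched during it. The algorithm's total cost is at least the total charge minus $Nw$. Condition on the history through the first part of a stage. There are two cases.

- The algorithm held at least $h+g$ pages at all $N$ waiting steps. Then it paid at least $N\Lambda v=\Lambda dw/(2J)$.
- At some waiting step, at least $N-(h+g-1)=g$ pages were missing from its cache. Each of them lies outside $U_j$ with probability at least $1/2$. So the expected weight fetched in the stage is at least $gw/2\ge dw/4$.

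The expected charge per round is thus at least $dw\min\{\Lambda/2,J/4\}$. Letting the number of rounds grow proves the lemma. ∎

*Proof of Theorem 1.3.* If a set $A$ has more than $k$ pages, then $s(A)>k\sigma$. Hence, whenever $\Lambda_k$ is finite,
$$c(s^{(k)}(A))\le\Lambda_k\,c(s(A))\qquad\text{for all }A.\tag{3.8}$$
By Theorem 1.2 with $\beta=1$, our algorithm is $O(\ln k+\Lambda_k)$-competitive for every $k$. By Theorem 1.1 it is also $O(\log n)$-competitive. This proves both upper bounds.

For the lower bound, take any $z$ with $16\le z<\rho(c,\sigma)$. Set $k=\lfloor e^{z/2}\rfloor$ and $\Lambda=z/2$. Then $\Lambda_k\ge\rho(c,\sigma)-\ln k>\Lambda$, so some $x>k\sigma$ satisfies $c((1+1/k)x)>\Lambda c(x)$. Since $x/k>\sigma$, there is a size $u\in\mathcal S$ with $u\le x/k$.

In Lemma 3.2 we have $J\ge z/2-4\ge z/4$, so the ratio is at least $z/32$. Letting $z$ increase gives the lower bound $\rho(c,\sigma)/32$. If $\rho(c,\sigma)\le16$, this bound holds trivially.

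For $n$ pages of arbitrary sizes, repeat the argument with $16\le z<\min\{\rho(c,0),\ln n\}$ and $u=x/k$. The instance then uses only $k+1\le\sqrt n+1\le n$ pages. ∎

**COROLLARY 3.1.** *With arbitrary sizes and weights, a randomized ratio independent of $n$ is possible if and only if there is a constant $D$ with $c(2x)\le Dc(x)$ for all $x>0$.*

*Proof.* Such a constant makes $\Lambda_1$ finite. Conversely, if $\Lambda_k<\infty$, then $(1+1/k)^k\ge2$ gives $c(2x)\le\Lambda_k^k\,c(x)$. ∎

## 4 Deterministic Algorithms for Elastic Caching

The deterministic algorithm keeps exactly the live pages in its cache. It follows Algorithm 2.1 with two changes: the loop runs while $\tau<c(s(L))$, and (2.2) is replaced by
$$\frac{dy_i}{d\tau}=\frac1{w_i}\left(\frac1{|X|}+\frac{s_i}{s(X)}\right).$$
The loop terminates as in Claim 1.

**LEMMA 4.1.** *For every schedule $B$ and every integer $k\ge1$, this algorithm has cost at most*
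$$3\sum_tc\big(s^{(k)}(B_t)\big)+3(k+1)\operatorname{evict}(B).$$

*Proof.* Let $T=\sum_t\tau_t$. The maintenance cost is at most $T$. The eviction cost is at most the total weighted increase of $y$, which is at most $2T$.

To bound $T$, use the potential $\Psi=(k+1)\sum_{i\in Y}w_i(1-y_i)$, where $Y=L\setminus B_t$. It increases only when $B$ evicts a page $i$, and then by at most $(k+1)w_i$.

Suppose the loop is running and $\tau\ge c(s^{(k)}(B_t))$. Then $s(L)>s^{(k)}(B_t)$, so $Y\ne\emptyset$. If $|B_t|\le k$, then $|X|\le|Y|+k-1$, and so $|Y|/|X|\ge1/k$. If $|B_t|>k$, then $s(Y)\ge s(L)/(k+1)\ge s(X)/(k+1)$. In both cases $d\Psi/d\tau\le-1$. It follows that
$$T\le\sum_tc\big(s^{(k)}(B_t)\big)+(k+1)\operatorname{evict}(B).\qquad∎$$

**LEMMA 4.2.** *In the setting of Lemma 3.1, every deterministic algorithm has competitive ratio at least $\min\{\Lambda,k\}/5$ on $h+g$ pages of size $u$ and weight $w=\Lambda v$.*

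*Proof.* Always request a page missing from the algorithm's cache, or any page if none is missing. At each step, either the algorithm fetches a page, or it paid maintenance at least $w$ at the previous step. Over $M$ steps its cost is at least $(M-h-g)w$.

Let $M$ be a multiple of $h$, and split the requests into blocks of length $h$. In each block, hold a set of exactly $h$ pages that contains all requests of the block. At most $g$ pages are evicted between blocks. By Lemma 1.1,
$$\mathrm{OPT}\le Mv+\frac Mh\,gw\le Mw\Big(\frac1\Lambda+\frac4k\Big).$$
Letting $M$ grow proves the lemma. ∎

*Proof of Theorem 1.4.* The upper bound follows from Lemma 4.1 and (3.8).

For the lower bound, take $4\le z<\kappa(c,\sigma)$, and set $k=\lfloor z/2\rfloor$ and $\Lambda=z/2$. Then $\Lambda_k\ge\kappa(c,\sigma)-k>\Lambda$, so we can choose $x$ and $u\in\mathcal S$ as in the proof of Theorem 1.3. Lemma 4.2 gives a ratio of at least $z/20$. The optimal ratio is therefore at least $\kappa(c,\sigma)/20$, which also holds trivially if $\kappa(c,\sigma)\le4$. ∎

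**COROLLARY 4.1.** *Let $c(x)=x^p$ with $p\ge2$. For every $\mathcal S$, the optimal randomized ratio for $(c,\mathcal S)$ is $\Theta(\log p)$, and the optimal deterministic ratio is $\Theta(p/\log p)$.*

*Proof.* Here $\Lambda_k=(1+1/k)^p$, so $2^{p/k}\le\Lambda_k\le e^{p/k}$. Taking $k=\lceil p\rceil$ gives $\rho=O(\log p)$. Taking $k=\lceil2p/\ln p\rceil$ gives $\Lambda_k\le\sqrt p$, and hence $\kappa=O(p/\log p)$. Conversely, every $k$ satisfies either $k\ge p/\log_2p$ or $\Lambda_k\ge p$, which gives both lower bounds. ∎
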